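# Equilibrium Diffusion Generates a Permutation in $\Theta(L^{5/12})$ Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium diffusion language models resample every token from one time-independent denoiser until the model recognizes its input as valid. Their convergence guarantee leaves the number of model calls undetermined. We find this number, up to constants, for uniformly distributed permutations of length $L$, on which irreversible unmasking needs linearly many calls. With the population-optimal denoiser and unweighted cross-entropy, generation takes $\Theta(L^{5/12})$ calls. Weighting the loss by $(1-t)^p$ changes the cost to $\Theta(L^{(5-2p)/12})$ for $p<1/2$, $\Theta(L^{1/3}\log L)$ at $p=1/2$, and $\Theta(L^{1/3})$ for $p>1/2$. The delay occurs near pure noise, where an update reproduces, to leading order, exactly the noise level it receives. Removing any fixed interval of the highest noise levels from training reduces the cost to $\Theta(\log L)$.

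## 1 Introduction

Equilibrium diffusion language models (EqDLMs) treat generation as a search for a valid sequence (Anonymous, 2027). One denoiser is trained on all noise levels without being told the level. It is then applied to its own output until its probability of leaving the candidate unchanged exceeds $e^{-1}$. No schedule lowers the noise, so any progress must come from the denoiser itself.

Permutations give a clean test of this process. Anonymous (2027, Appendix B.6) simulate the optimal denoiser and report 59 to 84 calls for lengths 16 to 256. Their rate bound, equation (26), guarantees only $\exp(O(L^2\log L))$ calls. It is therefore open whether the advantage over unmasking persists at large $L$.

We ask how a denoiser that must infer the noise level escapes from pure noise, and how long this takes. The answer depends on the weights given to noise levels during training. Positive weights have no effect on an optimal time-conditioned denoiser, but here they determine the exponent.

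We make three contributions:

1. We prove matching upper and lower bounds on the number of calls for every loss weight $(1-t)^p$, with a transition at $p=1/2$ (Section 3.1, Theorem 1).
2. We show that truncating the training schedule gives logarithmic cost, which no choice of training noise levels can improve (Section 3.1, Theorem 2).
3. We reduce the dynamics near pure noise to a scalar recursion that explains the exponents (Section 3.2, Proposition 1).

## 2 Background

We recall the corruption process and sampler of Anonymous (2027), specialized to permutations.

**Corruption.** The source $X$ is a uniform permutation of $[L]=\{1,\dots,L\}$. At time $t\sim\mathcal U[0,1]$, each token is independently retained with probability $s=1-(1-\epsilon)t$. Otherwise it is replaced by a uniform symbol. The cross-entropy has weight $(1-t)^p$, where $p\ge0$ and $0\le\epsilon<1$ are fixed. This is equivalent to unweighted training with $s$ drawn from the density
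$$g(s)\propto(s-\epsilon)^p,\qquad \epsilon<s<1. \tag{1}$$
The original permutation example has $(\epsilon,p)=(0,0)$. The program-synthesis models in the same paper use $(10^{-3},1)$.

**Generation.** The population-optimal denoiser returns the matrix
$$P_{ia}(z)=\Pr(X_i=a\mid Z=z).$$
This is an average of permutation matrices, so it is doubly stochastic. The sampler accepts $z$ if its *stay probability* $\prod_iP_{iz_i}(z)$ exceeds $e^{-1}$. Otherwise it redraws each token independently from its row. Let $T$ be the number of calls, including the accepting call.

A *standard start* is a constant string or a uniformly random string. By symmetry, a constant string has $P_{ia}=1/L$, so the two starts differ by one call.

**Recognition.** Every nonpermutation has stay probability at most $(1-1/L)^L<e^{-1}$ (Anonymous, 2027, Theorem 1). Lemma 7 below shows that every permutation is accepted when $L$ is large. As that paper observes, symmetry of the positions then makes the output exactly uniform from a standard start. Only the cost remains to be determined.

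## 3 The Cost of Equilibrium Generation

We first state the rates (Section 3.1) and then describe the dynamics behind them (Section 3.2). Appendix A contains the proofs. Throughout, $L$ is sufficiently large and constants may depend on $p$ and $\epsilon$.

### 3.1 Loss weights and sampling cost

**Training on all noise levels.** Define
$$\tau=\begin{cases}L^{(5-2p)/12},&0\le p<1/2,\\ L^{1/3}\log L,&p=1/2,\\ L^{1/3},&p>1/2.\end{cases}$$

**Theorem 1** (Cost without truncation). *Let $\epsilon=0$. There is a constant $C$ such that, for every $n\ge1$,*
$$\Pr(T>n)\le2e^{-n/(C\tau)}\quad\text{from every start},$$
$$\Pr(T\le n)\le Cn/\tau\quad\text{from a standard start}.$$
*In particular, $\mathbb ET=\Theta(\tau)$ from a standard start.*

The unmodified sampler is thus polynomially faster than irreversible unmasking. The second inequality shows that typical runs take order $\tau$ calls, so the mean is not an effect of rare failures.

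**Omitting the highest noise levels.** A denoiser trained with $\epsilon>0$ attributes some signal to every input, including pure noise. This removes the polynomial delay.

**Theorem 2** (Cost with truncation). *Let $\epsilon>0$. Then $\mathbb ET=O(\log L)$ from every start. From a standard start, $T\ge\frac15\log L$ with probability $1-o(1)$. The lower bound holds even if each call uses the optimal denoiser for a different, adaptively chosen law of $s$ on $[0,1)$.*

Together, the theorems cover the whole family (1). The lower bound includes time-conditioned denoisers, so supplying the noise level to this sampler cannot improve the order attained by truncation.

### 3.2 Why is pure noise slow to leave?

**A scalar state.** Let $\epsilon=0$. For a doubly stochastic $P$, put
$$R=\frac1L\sum_{i,a}P_{ia}^2,\qquad Y=\sqrt L\,R,\qquad \rho=\max\{\sqrt R,\;L^{-1/6}\}.$$
Write $Z\sim P$ for independent draws from the rows of $P$. Let $P'=P(Z)$, and let $R',Y'$ be its statistics.

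The expected number of ordered pairs of equal tokens in $Z$ is $L(1-R)$. A training input at retention $s$ has $(L-1)(1-s^2)$ such pairs on average. Thus $Z$ resembles a training input with $s=\sqrt R$. Denote the fluctuation of this count by
$$W=L^{-1/2}\big[L(1-R)-\#\{(i,j):i\ne j,\ Z_i=Z_j\}\big].$$

Two further statistics measure how close the resemblance is:
$$R_3=\frac1L\sum_{i,a}P_{ia}^3,\qquad R_{22}=\frac1L\sum_a\Big(\sum_iP_{ia}^2\Big)^2.$$
Set $\eta=|R_3-R^{3/2}|+R_{22}+\rho^4$. We call $P$ *regular* if $\eta\le C_0\rho^4$, for the constant $C_0$ below.

**The recursion.** Let $\mu_y$ be the law on $\sigma>0$ with density proportional to $\sigma^pe^{-(\sigma^2-y)^2/4}$, and set
$$m(y)=\Big(\int\sigma\,d\mu_y\Big)^2.$$
The law $\mu_{Y+W}$ approximates the posterior of the retained fraction, multiplied by $L^{1/4}$. We call a quantity *negligible* if it is $O(L^{-q})$ for every $q$.

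**Proposition 1** (Dynamics near pure noise). *There are constants $C_0\ge2$ and $r_0>0$ such that the following hold whenever $R\le r_0$.*

*(a) Except with negligible probability, $P'$ is regular and $R'=R+O(\rho^{5/2})$.*

*(b) If $P$ is regular and $\rho\le L^{-1/9}$, then for every fixed $q\ge1$,*
$$Y'=m(Y+W)+\frac{Y^2}{\sqrt L}+\mathcal E,\qquad \|\mathcal E\|_q=O\big(\rho+\sqrt L\,\rho^{9/2}\big). \tag{2}$$

*(c) If $P$ is regular and $\rho\ge L^{-1/9}$, then $R'\ge R+R^2/2$ except with negligible probability.*

**Where the exponents come from.** For large $y$, we have $m(y)\approx y+(p-\frac32)/y$. The leading coefficient is exactly one, so two smaller effects control progress.

The first is the drift $(p-\frac32)/Y$, caused by uncertainty about the noise level. The second is the gain $Y^2/\sqrt L$, caused by keeping repeated tokens less often than unique ones. They balance at $Y\asymp L^{1/6}$.

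Below this level, $Y$ behaves like a random walk with step variance two and drift $(p-\frac32)/Y$. For $p=0$, such a walk needs order $y^{5/2}$ steps to reach height $y$. This gives $(L^{1/6})^{5/2}=L^{5/12}$. For $p>1/2$, the diffusive time $y^2$ dominates and gives $L^{1/3}$. Appendix A.4 makes this argument rigorous.

While $Y\le L^{1/6}$, an update leaves at most $L\sqrt R\le L^{5/6}$ tokens unchanged in expectation. Once $R$ reaches a positive constant, only $O(\log L)$ further calls are typically needed.

## 4 Conclusion

On permutations, iterating the optimal denoiser gives exact samples in sublinearly many calls. The cost is set by the time needed to leave pure noise, and hence by how training weights the least informative inputs. These results are asymptotic and concern the population optimum. Since $L^{1/6}<3$ at every length previously simulated, those measurements cannot test the exponents. The constant in Theorem 2 also depends on $\epsilon$. Whether learned models show the same sensitivity remains an empirical question.

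## A Proofs

We describe the posterior (A.1) and the statistics of one update (A.2). We then prove the recursion (A.3) and bound the time needed to leave pure noise (A.4). The remaining stages of generation are treated in A.5 and A.6, and the theorems follow in A.7.

For a candidate $z$, let $c_a$ count the occurrences of symbol $a$, and let $D$ count the missing symbols. Write $\langle\phi\rangle=L^{-1}\sum_a\phi(c_a)$, so that $\langle c\rangle=1$. The same brackets denote averages of other quantities indexed by $a$. The symbols $\Pr_z$ and $\mathbb E_z$ refer to the training posterior given $z$.

### A.1 The population denoiser

Let $A$ be the set of retained positions, $B$ the set of their symbols, and $K=|A|=|B|$. Put $\beta_k=\int g(s)s^k(1-s)^{L-k}ds$. A set $A$ of size $k$ on which $z$ is injective has $(L-k)!$ completions to a permutation. Hence
$$\Pr_z(B)\propto\beta_kL^k(L-k)!\prod_{a\in B}c_a,\qquad k=|B|.$$
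This is the matching expansion of Anonymous (2027, equation (29)), with general $g$.

Let $E_k$ be the $k$th elementary symmetric polynomial of the counts, and let $\pi_k=\Pr_z(K=k)$. For $1\le k\le L-D$,
$$\frac{\pi_k}{\pi_{k-1}}=\frac{u_k}{v_k},\qquad u_k=\frac{L}{L-k+1}\frac{\beta_k}{\beta_{k-1}},\qquad v_k=\frac{E_{k-1}}{E_k}.$$
We have
$$u_k=\frac{(k+p)L}{(L-k+1)^2}\ \text{ if }\epsilon=0,\qquad u_k\ge\max\Big\{\epsilon,\frac{kL}{(L-k+1)^2}\Big\}\ \text{ in general}. \tag{3}$$
The equality is a beta integral. The first lower bound uses $s/(1-s)\ge\epsilon$ on the support of $g$. The second holds because $g$ is nondecreasing and $\mathrm{Beta}(k+1,L-k+1)$ is stochastically increasing in $k$.

For $c_a\ge1$, set $w_a=\Pr_z(a\in B)/c_a$, and otherwise set $w_a=0$. Then
$$P_{ia}(z)=w_a\mathbf 1\{z_i=a\}+\mathbb E_z\Big[\frac1{L-K};\ i\notin A,\ a\notin B\Big]. \tag{4}$$
Suppose $u_k\ge u$ for all $k>k_*$. Adding $a$ to $B$ gives $\Pr_z(a\in B)\ge c_au\Pr_z(a\notin B,\ K\ge k_*)$. Therefore
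$$w_a\ge\frac{u}{1+c_au}\Pr_z(K\ge k_*)\qquad(c_a\ge1). \tag{5}$$

Define $\Phi(v)=\langle cv/(1+cv)\rangle$. It is increasing, and $v\Phi'(v)\le1/4$.

**Lemma 1** (Inclusion probabilities). *Let $I_a(k)=\Pr_z(a\in B\mid K=k)$. For $1\le k\le L-D$,*
$$I_a(k-1)\le\frac{c_av_k}{1+c_av_k}\le I_a(k),\qquad 0\le k-L\Phi(v_k)\le\min\{1,\;v_k\max_ac_a\}.$$

*Proof.* Let $E^{(a)}_k$ omit the count $c_a$. Then $I_a(k)=c_aE^{(a)}_{k-1}/E_k$, which gives
$$I_a(k)=c_av_k\big(1-I_a(k-1)\big).$$
The odds of $I_a(k)$ are $c_aE^{(a)}_{k-1}/E^{(a)}_k$, and these are nondecreasing in $k$ by Newton's inequalities. The two facts give the first claim.

Put $y_a=c_av_k/(1+c_av_k)$. Summing the first claim gives $k-1\le\sum_ay_a\le k$. The remaining bound follows by summing the identity $I_a(k)-y_a=c_av_k(y_a-I_a(k-1))$. ∎

### A.2 Statistics of one update

Let $Z\sim P$, with $P$ doubly stochastic. Define
$$u(s)=\frac{s}{(1-s)^2},\qquad F(s)=\Phi(u(s))-s.$$
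Lemma 1 gives $\Phi(v_k)\approx k/L$, so $F(k/L)$ compares $u(k/L)$ with $v_k$. This will locate the posterior of $K$.

**The mean of $F$.** For $x\in[0,1]$, put
$$h(x)=(1-x)e^x,\qquad f(x)=1-h(x)=\sum_{j\ge2}\frac{j-1}{j!}x^j,\qquad H_P(x)=\frac1L\sum_a\prod_ih(xP_{ia}).$$
Note that $x^2/2\le f(x)\le x^2$, $f'(x)=xe^x$, and $f''\ge1$. Since the columns of $P$ sum to one,
$$\mathbb E\langle(1-x)^c\rangle=e^{-x}H_P(x),\qquad \mathbb E\langle c^2\rangle=2-R,\qquad \mathbb E\langle c^3\rangle=5-6R+2R_3. \tag{6}$$

Let $\lambda_s$ be the law of $1-e^{-u(s)G}$, where $G$ is a standard exponential variable. Then $\int(1-x)^cd\lambda_s=1/(1+cu(s))$.

The sum of independent $\mathrm{Bernoulli}(s)$ and $\mathrm{Poisson}(1-s)$ variables has generating function $e^{-x}h(sx)$ at $1-x$. Its mass at $c$ is $(1-s)(1+cu(s))$ times the $\mathrm{Poisson}(1-s)$ mass. Consequently $\int e^{-x}h(sx)d\lambda_s=1-s$, and
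$$\mathbb EF(s)=\int e^{-x}\big[h(sx)-H_P(x)\big]\,d\lambda_s(x). \tag{7}$$
Also, $\int e^{-x}x^2d\lambda_s=\Omega(s^2)$ on $(0,1)$. As $s\to0$, this integral equals $2s^2(1+O(s))$, and $\int x^jd\lambda_s=O(s^j)$ for fixed $j$.

**Lemma 2** (Fluctuations). *The following hold uniformly in $P$.*

*(i) If $|\phi(c)|\le(1+c)^{10}$, then $\|\langle\phi\rangle-\mathbb E\langle\phi\rangle\|_q=O(L^{-1/2})$ for every fixed $q$.*

*(ii) There is a random variable $\Xi\ge\max\{1,|W|\}$, with every moment bounded, such that $|\langle c^j\rangle-\mathbb E\langle c^j\rangle|\le\Xi/\sqrt L$ for $j\le10$ and*
$$\big|F(s)-\mathbb EF(s)-s^2W/\sqrt L\big|\le s^3\,\Xi/\sqrt L\qquad(0<s<1). \tag{8}$$

*(iii) We have $\mathbb EW=0$ and $\mathbb EW^2=2+O(R)$. Along any sequence with $L\to\infty$ and $R\to0$, $W$ converges in law to $\mathcal N(0,2)$.*

*Proof.* (i) Each count has bounded moments, even conditionally on one token. Resampling a token changes at most two counts, so it changes $\langle\phi\rangle$ by $O(1/L)$ in $q$-norm. The Doob martingale differences $d_i$ obey the same bound. Now apply Burkholder's inequality in the form $\|\sum_id_i\|_q\le C_q(\sum_i\|d_i\|_q^2)^{1/2}$, valid for $q\ge2$.

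(ii) We have $W=\sqrt L(\mathbb E\langle c^2\rangle-\langle c^2\rangle)$. For $u\le1$, write
$$\Phi(u)=u-u^2\langle c^2\rangle+u^3\langle c^3/(1+cu)\rangle.$$
Bound the supremum of the fluctuation of the last average by its size at zero plus the integral of its absolute derivative. By (i), this is $O(L^{-1/2})$ in every $q$-norm. For $u\ge1$, apply the same argument to $\Phi$ itself, using $c/(1+cu)^2\le u^{-2}$. Finally, $u(s)^2=s^2+O(s^3)$ in the first range, and $s>1/3$ in the second.

(iii) Let $P_i$ be row $i$ and let $\mathbf e_a$ be a standard basis vector. Put
$$\xi_i=\mathbf e_{Z_i}-P_i,\qquad \Sigma_i=\operatorname{diag}(P_i)-P_iP_i^\top,\qquad S_i=\sum_{j\le i}\xi_j.$$
Then
$$L\langle c^2\rangle-L=|S_L|^2=\sum_i|\xi_i|^2+\sum_i2\xi_i\cdot S_{i-1}.$$
The two sums are uncorrelated. The first has variance at most $4LR_3\le4LR$. Since $\|P\|_{\rm op}\le1$ and $\operatorname{tr}\Sigma_i^2\le|P_i|^2$, the second has variance
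$$2\operatorname{tr}\big[(I-P^\top P)^2\big]-2\sum_i\operatorname{tr}\Sigma_i^2=2L+O(LR).$$

The second sum is a martingale whose differences have bounded fourth moments. Its predictable variation is $Q=4\sum_iS_{i-1}^\top\Sigma_iS_{i-1}$. Since $(\Sigma_iS)_a=P_{ia}(S_a-P_i\cdot S)$, changing one token from $a$ to $a'$ changes $Q$ by $O(\sum_i(P_{ia}+P_{ia'}))=O(1)$ in conditional 2-norm. The Efron–Stein inequality gives $\operatorname{Var}Q=O(L)$.

Thus $Q/L\to2$ in probability, and the fourth moments give the Lindeberg condition. These are the hypotheses of the martingale central limit theorem (Hall & Heyde, 1980). ∎

Let $\mathcal G$ be the event that $\Xi\le L^{0.01}$ and $\max_ac_a\le L^{0.01}$. Its complement has negligible probability.

### A.3 The recursion near pure noise

In A.3 and A.4, let $\epsilon=0$ and $\kappa=p-3/2$.

**Lemma 3** (The limiting posterior). *Uniformly in $y\in\mathbb R$, the variable $\sigma^2-y_+$ has sub-Gaussian tails under $\mu_y$, and*
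$$\int\sigma^{-2/3}d\mu_y=O(1+y_-),\qquad m(y)=y_++O(1).$$
*As $y\to\infty$, we have $m(y)=y+\kappa/y+O(y^{-3})$.*

*Proof.* The density of $\sigma^2$ is proportional to $x^{(p-1)/2}e^{-(x-y)^2/4}$. For $\alpha>-1$, expanding $x^\alpha$ about $y$ gives
$$\int_0^\infty x^\alpha e^{-(x-y)^2/4}dx=2\sqrt\pi\,y^\alpha\big(1+\alpha(\alpha-1)y^{-2}+O(y^{-4})\big).$$
The squared ratio of the cases $\alpha=p/2$ and $\alpha=(p-1)/2$ gives the expansion of $m$. The density and this estimate also give the uniform bounds for $y\ge-1$.

For $y<-1$, the tail bound and $m(y)=O(1)$ follow because $\mu_y$ is stochastically increasing in $y$. Substituting $\sigma=x/\sqrt{|y|}$ bounds the negative moment by $O(|y|^{1/3})$. ∎

*Proof of Proposition 1.* We may work on $\mathcal G$, since every term of (2) is polynomially bounded in $L$. On this event,
$$\langle c^2\rangle=2+O(\rho^2),\qquad\langle c^3\rangle=5+O(\rho^2),\qquad\langle c^{10}\rangle=O(1).$$
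We will choose a small $s_0$, then a large $C_1$, then $r_0\le s_0^2/16$. Implied constants do not grow as $s_0$ and $r_0$ decrease. The first three steps do not assume regularity. They use only $\eta\le3\rho^2$, which follows from $R_3,R_{22}\le R$.

**Step 1: posterior ratios.** Expanding the products gives
$$H_P(x)=1-Rx^2/2-R_3x^3/3+O(R_{22}x^4).$$
We have $|R_3-s^3|+s^4=O(|R-s^2|+\eta)$. Hence (7) and (8) give, for $s\le s_0$,
$$F(s)=s^2\Big(R+\frac W{\sqrt L}-s^2\Big)+O\Big(s^3\Big[|R-s^2|+\frac\Xi{\sqrt L}+\eta\Big]\Big).$$

Let $s=k/L\le s_0$, with $k\ge1$. Since $v-3v^2\le\Phi(v)\le v$, Lemma 1 gives $v_k\le2s$, and then $\Phi(v_k)=s(1+O(L^{-0.99}))$. Both $u(s)$ and $v_k$ therefore equal $s(1+O(s+L^{-0.99}))$, as does $v\Phi'(v)$ between them. The mean value theorem in $\log v$ gives
$$\log\frac{u(s)}{v_k}=(1+O(s))\frac{F(s)}s+O(L^{-0.99}).$$
By (3), $u_k=(1+p/k)(1+O(1/L))u(s)$. Thus
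$$\log\frac{\pi_k}{\pi_{k-1}}=\log\Big(1+\frac pk\Big)+s\Big(R+\frac W{\sqrt L}-s^2\Big)+O\Big(s^2\Big[|R-s^2|+\frac\Xi{\sqrt L}+\eta\Big]+L^{-0.99}\Big).$$

Put $\sigma=L^{1/4}s$, $y=Y+W$, and $\Delta=|\sigma^2-Y|$. We sum the last display between $k_0=\lfloor L\sqrt R\rfloor$ and $k$. On this range of indices $j$,
$$|R-(j/L)^2|\le\frac{1+\Delta}{\sqrt L},\qquad\sum_j(j/L)^2\le(s+\rho)\sqrt L\,(1+\Delta).$$
Moreover, $|k-k_0|\le1+L^{3/4}\sqrt\Delta$, so the $L^{-0.99}$ terms sum to $O(\rho(1+\Delta))$. For $0\le k\le s_0L$, we obtain
$$\pi_k\propto\frac{\Gamma(k+p+1)}{k!}\,e^{-(\sigma^2-y)^2/4+\theta_k},\qquad |\theta_k|\le C(s+\rho)(1+\Delta)(\Delta+\Xi+\sqrt L\,\eta), \tag{9}$$
with $\theta_{k_0}=0$.

**Step 2: localization.** We claim that the posterior has negligible mass outside the window
$$\Delta\le C_1\sqrt L\,\rho\eta+L^{0.02}. \tag{10}$$
Consider $k\le s_0L$ outside this window. Then $\Xi\le L^{-0.01}\Delta$. If $s\le2\rho$, we have $(s+\rho)\sqrt L\eta\le3\Delta/C_1$. If $s>2\rho$, we have $\sqrt L\eta\le\Delta$.

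For small $s_0$ and large $C_1$, it follows that $|\theta_k|\le\Delta^2/10$. Thus $\pi_k/\pi_{k_0}\le L^{O(1)}e^{-\Delta^2/8}$, which is negligible.

Now let $s_0L<k\le L-D$. Here $D\ge1$, because $\langle c^2\rangle>1$. We have $h(sx)-H_P(x)\le(R-s^2/2)x^2$, so (7) and (8) give $F(s)\le-\Omega(1)$. Lemma 1 and $v\Phi'(v)\le1/4$ imply $\log(v_k/u(s))=\Omega(1)$. Since $u_k\le(1+p/k)u(s)$, the probabilities $\pi_k$ decrease throughout this range. The index $\lfloor s_0L\rfloor$ lies outside the window when $r_0$ is small, which proves the claim.

**Step 3: the next matrix.** Inside the window, $s^2=R+O(\rho^{5/2})$ and $s\le2\rho$. We have $\Phi(v)=v-\langle c^2\rangle v^2+O(v^3)$. By Lemma 1, both $v_k$ and $v_{k+1}$ equal $s+2s^2+O(\rho^3)$, where we set $v_0=0$. The same lemma then gives, for $c_a\ge1$,
$$I_a(k)/c_a=s+(2-c_a)s^2+O(c_a^2\rho^3).$$
Let $\bar s=\mathbb E_zK/L=\langle cw\rangle$. Averaging over $K$ yields
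$$w_a=\bar s+(2-c_a)R+O(c_a^2\rho^{5/2}).$$

By localization, the last term of (4) is $O(1/L)$. Also, $\langle c(2-c)^2\rangle=1+O(\rho^2)$. Therefore
$$R'=\bar s^2+\langle c(w-\bar s)^2\rangle+O(1/L)=\bar s^2+R^2+O(\rho^{9/2}). \tag{11}$$
Likewise,
$$R_3'=\langle cw^3\rangle+O(1/L)=\bar s^3+O(\rho^4),\qquad R_{22}'=\langle c^2w^4\rangle+O(1/L)=O(\rho^4).$$
Localization also gives $\bar s^2=R+O(\rho^{5/2})$. Hence $R'=R+O(\rho^{5/2})$, $\rho'\asymp\rho$, and $\eta'=O(\rho^4)$. This fixes $C_0$ and proves (a).

If $P$ is regular, (10) gives the sharper estimate $\bar s^2=R+O(\rho^5+L^{-0.48})$. When $\rho\ge L^{-1/9}$, we have $R^2=\rho^4\ge L^{-4/9}$. Equation (11) then proves (c) for small $r_0$.

**Step 4: the posterior mean.** Let $P$ be regular with $\rho\le L^{-1/9}$, and put $\delta=\rho+\sqrt L\rho^5\le2L^{-1/18}$. In the window, $\Delta\le2L^{0.02}$ and $|\theta_k|\le C\delta(\Delta+\Xi)^2=o(1)$.

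Associate $k$ with the cell $[k,k+1)L^{-3/4}$, across which $\sigma^2$ varies by $O(L^{-1/2})$. We have
$$\frac{\Gamma(k+p+1)}{k!}=\Big(1+O\Big(\frac1{k+1}\Big)\Big)\int_k^{k+1}x^pdx,$$
and $1/(k+1)\le L^{-3/8}\sigma^{-1/2}\le\delta\sigma^{-1/2}$ on the cell. By (9), $\pi_k$ is therefore proportional to the $\mu_y$-mass of its cell times $1+\chi_k$, where throughout the cell
$$|\chi_k|\le C\delta\big[(\Delta+\Xi)^2+\sigma^{-1/2}\big].$$

Since $|y_+-Y|\le\Xi$ and $y_-\le\Xi$, Lemma 3 and Hölder's inequality give
$$\int(1+\Delta)|\chi|\,d\mu_y=O(\delta\Xi^3)=o(1),$$
where the integral is over the window. The contribution from outside the window is negligible under both laws. The proportionality constant is thus $1+O(\delta\Xi^3)$.

Now $|\sigma-\sqrt Y|\le2(1+\Delta)/\sqrt{1+Y}$. Comparing the means of $\sigma-\sqrt Y$ under the two laws gives
$$\Big|L^{1/4}\bar s-\int\sigma\,d\mu_y\Big|=O\Big(\frac{\delta\,\Xi^4}{\sqrt{1+Y}}+L^{-3/4}\Big).$$
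Both means of $\sigma$ are $O(\Xi\sqrt{1+Y})$, so $\sqrt L\,\bar s^2=m(y)+O(\delta\Xi^5)$. Substitution in (11) proves (b). ∎

### A.4 Escape from pure noise

We view the successive matrices as a Markov chain and put $N=L^{1/6}$.

**Lemma 4** (Time below the critical level). *Fix $b\ge1$, and start from a regular matrix with $Y\le bN$. Let $S$ be the first time that $Y>bN$ or the matrix is not regular. Then $\mathbb ES=O(\tau)$. If initially $Y\le1$, then $\Pr(S\le n)=O(n/\tau)$ for all $n\ge1$.*

*Proof.* Constants may depend on $b$. Put $x=1+Y$ and $\zeta=Y'-Y$. Before $S$, equation (2) gives $Y'=m(Y+W)+O(1/N)$ in every $q$-norm.

Lemma 3, applied separately on $|W|\le Y/2$ and on its complement, gives
$$\big\|m(Y+W)-Y-W-\kappa/x\big\|_q=O(x^{-2}). \tag{12}$$
Together with Lemma 2, this yields, for a constant $C_2$,
$$|\mathbb E\zeta-\kappa/x|\le C_2(x^{-2}+N^{-1}),\qquad \mathbb E\zeta^2=2+O(1/x),\qquad\|\zeta\|_q=O(1).$$

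On $[1,4bN]$, define $\varphi_\pm$ by
$$\varphi_\pm''+d_\pm\varphi_\pm'=1,\qquad\varphi_\pm(1)=\varphi_\pm'(1)=0,\qquad d_\pm(x)=\frac\kappa x\pm\Big(x^{-3/2}+\frac{C_2}N\Big).$$
Extend both functions as constants to the right. The term in parentheses has bounded integral on $[1,4bN]$, so on this interval
$$\varphi_\pm'(x)\asymp x^{-\kappa}\int_1^xv^\kappa dv.$$
For $x\ge2$, it follows that $\varphi_\pm(x)$ has order $x^{5/2-p}$, $x^2\log x$, or $x^2$, according as $p$ is below, equal to, or above $1/2$. In particular,
$$\varphi_\pm(N)\asymp\varphi_\pm(4bN)\asymp\tau.$$
Since $\varphi_\pm'=\Omega(x)$ for $x\ge2$, the differential equation also gives $\varphi_\pm''=O(\varphi_\pm'/x)$ and $\varphi_\pm'''=O(\varphi_\pm'/x^2)$.

For $x\ge4$, apply Taylor's theorem on $|\zeta|\le x/2$. On the complement, use the moments of $\zeta$ and the bound $\varphi_\pm(v)=O(v^3)$. This gives
$$\mathbb E\varphi_\pm(x+\zeta)-\varphi_\pm(x)=1+\varphi_\pm'(x)\big[\mathbb E\zeta-d_\pm(x)+O(x^{-2})\big].$$
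There is therefore a constant $x_0$ above which $\varphi_+$ has drift at most one and $\varphi_-$ has drift at least one.

Below $x_0$, the drift of $\varphi_+$ is $O(1)$. If initially $Y\le1$, its expected value at time $n\wedge S$ is thus $O(n)$. Markov's inequality and Proposition 1(a) give $\Pr(S\le n)=O(n/\tau)$.

For the mean, use $\widetilde\varphi=\max\{\varphi_-,\varphi_-(x_0)\}$. Its drift is at least one above $x_0$. Below $x_0$, Lemma 2(iii) and $m(y)=y_++O(1)$ show that $\Pr(x+\zeta\ge x_0+1)$ is bounded away from zero. Hence $\widetilde\varphi$ has drift $\Omega(1)$ everywhere before $S$. Since $\widetilde\varphi=O(\tau)$, optional stopping gives $\mathbb ES=O(\tau)$. ∎

**Lemma 5** (Reaching a constant signal). *If $r_0$ is small enough, then from every matrix the chain reaches $R>r_0$ within $O(\tau)$ updates with probability at least $1/5$.*

*Proof.* Let $M$ be a large constant and put $V=1/(1+Y)$. We claim that every regular matrix with $Y\ge MN$ and $R\le r_0$ satisfies
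$$\mathbb EV'-V\le-\frac1{4\sqrt L}. \tag{13}$$
For $\rho\ge L^{-1/9}$, this follows directly from Proposition 1(c). Otherwise, (2), (12), and $\rho^2=R$ give
$$\mathbb E\zeta=\frac{Y^2}{\sqrt L}\big(1+O(M^{-3/2}+r_0^{1/4})\big),\qquad\mathbb E\zeta^2=O(1+Y^4/L).$$
We have $V'-V=-\zeta V^2+\zeta^2V^2V'$. By Proposition 1(a), $V'\le2V$ except with negligible probability. The second term therefore has mean $O((M^{-3}+r_0)/\sqrt L)$. This proves (13) for large $M$ and small $r_0$.

Start from a regular matrix with $Y>8MN$, and stop when a condition for (13) fails. Optional stopping bounds the mean duration by $N^2$ and the probability of ending below $MN$ by $1/4$. Loss of regularity has negligible probability. Thus $R>r_0$ within $4N^2=O(\tau)$ updates with probability at least $1/2-o(1)$.

An arbitrary matrix with $R\le r_0$ becomes regular after one update, except with negligible probability. Lemma 4 with $b=8M$ and Markov's inequality then bring it above $8MN$, still regular, within $O(\tau)$ updates with probability at least $1/2-o(1)$. Combining the two stages proves the lemma. ∎

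### A.5 Progress at intermediate noise levels

From here on, $\epsilon$ is arbitrary. To exclude traps between pure noise and the solution set, define
$$\mathcal C_s=\{P:\ H_P(x)\le h(sx)\text{ for all }x\in[0,1]\}.$$
We have $h(x)\le e^{-x^2/2}$, and $e^{-v/2}\le1-v/4$ on $[0,1]$. Hence $H_P(x)\le1-Rx^2/4$. Using $h(x)\ge1-x^2$, and taking $x=1$ in (6), we obtain
$$P\in\mathcal C_{\sqrt R/2},\qquad\qquad P\in\mathcal C_s\ \Longrightarrow\ \mathbb ED\le(1-s)L. \tag{14}$$

For $Z\sim P$, every count also satisfies
$$\Pr(c_a=1)\ge\max\{1/4,\ 2\Pr(c_a=2)\}. \tag{15}$$
Indeed, mean one implies $\Pr(c_a\ge2)\le\Pr(c_a=0)\le e^{-1}$, which gives the first bound. The second is immediate if some $P_{ia}=1$. Otherwise put $o_i=P_{ia}/(1-P_{ia})$. The claim is then equivalent to $(\sum_io_i)^2\le\sum_io_i(1+o_i)$. This follows from Cauchy–Schwarz, since $o_i^2=P_{ia}\cdot o_i(1+o_i)$ and $\sum_iP_{ia}=1$.

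**Lemma 6** (Strict progress). *There is a continuous function $\gamma$ on $(0,1)$, with $0<\gamma(s)<1-s$, having the following property. For each fixed $s$, uniformly over $P\in\mathcal C_s$, we have $P'\in\mathcal C_{s+\gamma(s)/9}$ with probability $1-o(1)$.*

*Proof.* Put $t=1-s$ and $\omega_c=u(s)/(1+cu(s))$.

**Retention.** Fix $0<\delta<s/4$ and work on $\mathcal G$. For $r\le s-\delta$, we have $h(rx)-H_P(x)\ge(s^2-r^2)x^2/2$. Equations (7) and (8) give $F(r)=\Omega(r^2)$.

At $r=k/L$, this forces $k<L-D$, because $\Phi<1-D/L$. Lemma 1 and (3) then give
$$\log(\pi_k/\pi_{k-1})\ge\Omega(r^2)-O(1/L).$$
Summation shows that $\Pr_z(K<(s-2\delta)L)=e^{-\Omega(L)}$. Since $\delta$ is arbitrary, (3) and (5) give $w_a\ge\omega_{c_a}-o(1)$, uniformly over symbols with $c_a\ge1$.

The function $h$ is decreasing, $|h'(x)|\le ex$, and $\langle c\rangle=1$. By (4), therefore,
$$H_{P'}(x)\le\langle h(x\omega_c)^c\rangle+o(1)x^2. \tag{16}$$

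**Gain.** Bonferroni's inequality and $f''\ge1$ give
$$1-h(x\omega_c)^c\ge cf(x\omega_c)-\tbinom c2f(x\omega_c)^2,$$
$$f(x\omega_c)\ge f(sx)+xf'(sx)(\omega_c-s)+\tfrac12x^2(\omega_c-s)^2.$$
Here $\langle c(\omega_c-s)\rangle=F(s)\ge-o(1)$. For $c\ge2$ we have $\omega_c\le1/2$. Since $f(v)/v^2$ is increasing and $16f(1/2)^2<1/2$, this gives $f(x\omega_c)^2\le x^2\omega_c^4/2$. Thus
$$\langle h(x\omega_c)^c\rangle\le h(sx)-\tfrac12x^2\big(\langle\psi\rangle-o(1)\big),\qquad\psi(c)=c(\omega_c-s)^2-\tfrac12c(c-1)\omega_c^4. \tag{17}$$

We have the identity $\omega_c-s=s\omega_c(2-s-c)$. It gives $\psi(1)=s^2t^2\omega_1^2$. For $c\ge2$, it gives $\omega_c<s$ and
$$\psi(c)\ge cs^2\omega_c^2\big[(c-2+s)^2-(c-1)/2\big].$$
Hence $\psi(c)\ge0$ for $c\ge3$. Since $s^2+t^2\ge1/2$, we also have $\psi(2)\ge-2s^2t^2\omega_2^2$. By (15),
$$\mathbb E\langle\psi\rangle\ge\gamma(s):=\tfrac14s^2t^2(\omega_1^2-\omega_2^2)>0.$$
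Lemma 2(i), (16), and (17) give $H_{P'}(x)\le h(sx)-\gamma(s)x^2/3$ for all $x$, with probability $1-o(1)$. Finally, $h(sx)-h(s'x)\le e(s'-s)x^2$ for $s\le s'\le1$, which proves the lemma. ∎

### A.6 Final corrections and recognition

**Lemma 7** (Contraction near a permutation). *If $1\le D\le L/100$, the next candidate has at most $0.8D$ missing symbols in expectation. If $D=0$, the stay probability is at least $0.97$.*

*Proof.* Let $J=L-D-K$ count the symbols that occur in $z$ but not in $B$. Every positive count is at least one, so $kE_k\ge(L-D-k+1)E_{k-1}$. With (3), this gives
$$\frac{\Pr_z(J=j)}{\Pr_z(J=j-1)}\le\frac{(D+j)^2}{jL}.$$
For $j\ge L/200$, the right side is at most $0.04+j/L$. It is thus at most $0.29$ up to $j=L/4$, and at most $1.04$ afterwards. Since $0.29^{0.245}\cdot1.04<1$, we get $\Pr_z(J>L/100)=e^{-\Omega(L)}$.

Applying the ratio bound for $j\le L/100$ now yields
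$$\mathbb E_zJ\le0.02\,(D+1+\mathbb E_zJ)+o(1),\qquad\text{so}\qquad\mathbb E_zJ\le0.03(D+1).$$
If $D=0$, the stay probability is at least $\prod_aw_a\ge1-\mathbb E_zJ\ge0.97$.

Suppose $D\ge1$. Every symbol is absent from the next candidate with probability at most $e^{-1}$, because its column sums to one. At most $2D$ symbols have $c_a\ne1$. A symbol with $c_a=1$ disappears with probability at most $\Pr_z(a\notin B)$. The expected number of missing symbols is therefore at most $2D/e+\mathbb E_zJ\le0.8D$. ∎

### A.7 Completing the proofs

**Finishing from a constant signal.** Suppose $R\ge r$ for a fixed $r>0$. The iterates of $s\mapsto s+\gamma(s)/9$ from $\sqrt r/2$ increase to one. By (14) and Lemma 6, after $O(1)$ updates the matrix lies in $\mathcal C_{399/400}$ with probability $1-o(1)$. The next candidate then has $\mathbb ED\le L/400$.

By Lemma 7, $0.8^{-n}D_n$ is a supermartingale until $D_n$ leaves $[1,L/100]$. It leaves above $L/100$ with probability at most $1/4$. It remains inside for $5\log L$ updates with probability $o(1)$. Hence generation ends within $O(\log L)$ calls with probability at least $1/2$.

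*Proof of Theorem 1.* Lemma 5 and the preceding argument show that, from every state, generation ends within $O(\tau)$ calls with probability at least $1/10$. The Markov property gives the exponential tail.

A constant string gives the matrix with all entries $1/L$. This matrix is regular and has $Y\le1$. By Lemma 7, a permutation gives $R\ge0.97^2$, and hence $Y>N$. Generation therefore cannot end before the time $S$ of Lemma 4 with $b=1$. That lemma gives $\Pr(T\le n)=O(n/\tau)$. A uniform start changes $T$ by one call. ∎

*Proof of Theorem 2.* By (3) and (5), every symbol occurring once has $w_a\ge\epsilon/2$. After one update from any state, at least $L/5$ symbols occur once with probability $1-o(1)$, by (15) and Lemma 2(i). The next matrix then has $R\ge\epsilon^2/20$. The finishing argument and the Markov property give $\mathbb ET=O(\log L)$.

For the lower bound, take any law of $s$ and a candidate with $D\ge2$. By symmetry, the missing symbols have identical columns, so their entries are at most $1/D\le1/2$. Each therefore remains missing with probability
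$$\prod_i(1-P_{ia})\ge4^{-\sum_iP_{ia}}=1/4.$$
These events have nonpositive pairwise covariances, since $1-x-y\le(1-x)(1-y)$. Chebyshev's inequality gives $\Pr(D'<D/8)\le16/D$.

Start from $D=L-1$ and take a union bound over $\frac15\log L+1$ updates. With probability $1-o(1)$, we have $D\ge\sqrt L$ throughout, so no candidate is accepted. ∎

## B Related Work

**Equilibrium generation.** The sampler, stopping rule, permutation example, and matching expansion are due to Anonymous (2027). That paper proves termination and estimates the cost by simulation. Theorems 1 and 2 determine the order of this cost for its two-parameter family of schedules and weights.

**Permutations without revision.** Wen et al. (2026) show that deterministic adaptive unmasking needs linearly many rounds on permutations at any fixed KL error. Huang (2026) shows that a sampler writing each token once in $n=o(L)$ rounds needs $(1+o(1))L\log(L/n)$ nats of shared randomness for exact generation. The sampler studied here revises tokens and draws them independently given the current candidate.

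**Parallel sampling with revision.** Jiang et al. (2025) establish advantages of revision using specially constructed predictors. Chen & Wang (2026) separate uniform from masked diffusion under approximate score oracles. They also bound the cost of uniform diffusion in terms of dual total correlation, which equals $\log L!$ for permutations. Our bounds concern the unmodified iteration of the predictor that cross-entropy selects.

**Denoising without the noise level.** Kadkhodaie et al. (2026) justify blind Gaussian denoising through concentration of the posterior noise level. Near pure noise, our posterior has fluctuations comparable to the signal itself. The training prior consequently survives in the exponent.

**Probabilistic tools.** Given $K$, the set $B$ is a rejective sample in the sense of Hájek (1964), and Lemma 1 is an elementary estimate of that kind. The Lyapunov method in Lemma 4 follows Lamperti (1960). Passage-time exponents for walks with drift of order $1/x$ are classical (see Hryniv et al., 2013). The new steps are the derivation of such a walk from the denoiser and the proof of progress at every intermediate noise level.
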